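# Counting unique key Horn functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The functional dependencies of a relational database are described by a pure Horn function, whose minimal keys form a Sperner hypergraph. A function that shares its set of minimal keys with no other function is called unique key. We ask how often this happens, and how many functions usually have a given set of minimal keys.

We determine the number of unique key Horn functions on $n$ labelled variables up to a factor $1+o(1)$. They correspond to an $\exp(-\Theta(\sqrt n\,2^{n/2}))$ fraction of all Sperner hypergraphs. For every fixed power of two $t$, we count, also up to a factor $1+o(1)$, the hypergraphs that are the set of minimal keys of exactly $t$ functions. For every other fixed $t$, this count is at most $2^{-\Omega(n^2)}$ times the number of unique key functions.

We also show that, as $n\to\infty$, almost every Sperner hypergraph is the set of minimal keys of exactly $2^a7^b$ pure Horn functions for some integers $a$ and $b$, and we find the asymptotic values of both exponents.

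## 1 Introduction

Let $V$ be a set of $n$ labelled Boolean variables. For $A\subseteq V$ and $v\in V\setminus A$, the implication $A\to v$ stands for the clause $v\vee\bigvee_{u\in A}\bar u$. A Boolean function $h$ is *pure Horn* if it is a conjunction of such clauses, where both $A$ and the conjunction may be empty. A set $K\subseteq V$ is a *key* of $h$ if $h$ implies $K\to v$ for every $v\notin K$. In a database, the variables are attributes, the implications are functional dependencies, and the values on a key identify a record.

The minimal keys of $h$ form a *Sperner hypergraph* $\mathcal K(h)$, by which we mean a nonempty family of pairwise incomparable subsets of $V$. Every Sperner hypergraph $\mathcal B$ arises in this way. We write $\mu(\mathcal B)$ for the number of pure Horn functions $h$ with $\mathcal K(h)=\mathcal B$. For example, let $V=\{x,y,z\}$ and let $\{z\}$ be the only minimal key. The dependencies between $x$ and $y$ can then be given by any pure Horn function of two variables, so $\mu=7$.

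Bérczi, Boros, Čepek, Kučera and Makino [2] call $\mathcal B$ a *unique key hypergraph* if $\mu(\mathcal B)=1$, and call the corresponding function a *unique key Horn function*. They characterized these hypergraphs and proved that recognizing them is co-NP-complete. In the language of closure operations, the relation between a function, its keys and its maximal non-keys had been studied earlier in database theory [4, 15].

The two classes surrounding this notion have both been counted. Put
$$r=\lfloor n/2\rfloor,\qquad s=\lceil n/2\rceil,\qquad N=\binom nr .$$
There are $2^{(1+o(1))N}$ pure Horn functions [1, 5]. Counting Sperner hypergraphs is Dedekind's problem. Korshunov [10] solved it up to a factor $1+o(1)$, with an answer of the form $2^N\exp(\Theta(N2^{-n/2}))$. Sapozhenko [14] gave a shorter proof, and Jenssen, Malekshahian and Park [9] obtained a full asymptotic expansion. Korshunov's description of the typical hypergraph has been used to study uniformly random simplicial complexes [12], and to find the asymptotic logarithm of the number of monotone functions with antichain boundary [3]. We know of no earlier work on the number of unique key functions or on the distribution of $\mu$.

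**Our results.** Let $U_t(n)$ be the number of Sperner hypergraphs on $V$ with $\mu=t$. Thus $U_1(n)$ is the number of unique key Horn functions. Let
$$\lambda=\frac{rN}{2^{s+1}}=\Theta\big(\sqrt n\,2^{n/2}\big).$$
In Section 4 we prove that
$$U_1(n)=\big(1+O(2^{-n/3})\big)\,2^N\exp\left[\binom n{r-1}\left(-\frac{s}{2^{s+1}}+\frac{(s+1)(r-1)(s-2)^2-s^2}{2^{2s+3}}\right)\right].\tag{1}$$
In particular, a uniformly random Sperner hypergraph is unique key with probability $e^{-(1+o(1))\lambda}$. For fixed $t$, the ratio $U_t(n)/U_1(n)$ is $(1+o(1))\lambda^\ell/\ell!$ if $t=2^\ell$, and is $O(2^{-n^2/10})$ if $t$ is not a power of two.

Section 5 shows that almost every Sperner hypergraph has $\mu=2^a7^b$. Here $b\sim n^{3/2}/\sqrt{32\pi}$, while $a\sim2\lambda$ for even $n$ and $a\sim3\lambda$ for odd $n$.

Formula (1) cannot be read off from the known typical structure. A random Sperner hypergraph has a hyperedge outside the central layers with probability $e^{-\Theta(n^2)}$ [9], which is far larger than the probability we have to estimate. We must therefore control the structure conditionally on a very rare event. Section 2 expresses this event in terms of simplicial complexes, and Section 3 prepares the counting estimates by Sapozhenko's container method [13]. The conditioning is handled in Section 4 by an induction modelled on the proof of the Lovász local lemma [7].

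## 2 Horn Functions With Given Keys

In this section we translate $\mu$ into a counting problem on simplicial complexes. We write $A+v$ and $A-v$ for adding and removing an element.

A *complex* is a family $\Delta\subseteq2^V$, possibly empty, that is closed under taking subsets. Its members are *faces*, and its maximal members are *facets*. The sets containing no hyperedge of a Sperner hypergraph $\mathcal B$ form a complex $\Delta$. The hyperedges of $\mathcal B$ are the minimal non-faces of $\Delta$, and its minimal transversals are the complements of the facets. This is a bijection between Sperner hypergraphs and complexes other than $2^V$, and we put $\mu(\Delta)=\mu(\mathcal B)$. The one excluded complex affects none of our estimates.

Identify truth assignments with subsets of $V$. A function is pure Horn exactly when its true sets include $V$ and are closed under intersection [6]. A set is a key exactly when $V$ is the only true set containing it. Hence $\mu(\Delta)$ is the number of intersection-closed subfamilies of $\Delta$ that contain all facets.

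Call a face *forced* if it is an intersection of one or more facets, and *optional* otherwise. Every subfamily counted by $\mu(\Delta)$ contains all forced faces. A face $A$ is optional if and only if some $v\notin A$ belongs to every facet containing $A$.

A *cover* of a set $A$ is a set $A+v$ with $v\notin A$. The *degree* of $A$ is the number of its covers in $\Delta$. A set of degree one is a *free face*; it has only one proper superset in $\Delta$. A *corner* is a face $A$ whose proper supersets in $\Delta$ are exactly $A+v$, $A+w$ and $A+v+w$ for two elements $v,w$. In that case $A+v$ and $A+w$ are free. Free faces and corners are optional.

**Lemma 1.** *Let $\Delta\ne2^V$ be a complex with $\varphi$ free faces and $b$ corners.*

*(i) We have $\mu(\Delta)\ge2^\varphi$.*

*(ii) We have $\mu(\Delta)=1$ if and only if $\varphi=0$.*

*(iii) If every optional face is free or a corner, and no free face covers two corners, then $\mu(\Delta)=2^{\varphi-2b}7^b$.*

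*Proof.* A free face is neither a facet nor the intersection of two other faces. Any set of free faces can therefore be deleted from $\Delta$, which proves (i).

Suppose that $A$ is optional, and let $v\notin A$ lie in every facet containing $A$. If $F$ is such a facet, then $F-v$ lies in no other facet, so it is free. Thus $\varphi=0$ implies that all faces are forced. Together with (i), this proves (ii).

For (iii), we count the sets of optional faces that can be deleted. The only requirement is that no deleted face be the intersection of two remaining ones. It is violated exactly when a corner $A$ is deleted while $A+v$ and $A+w$ both remain. The triples $\{A,A+v,A+w\}$ are pairwise disjoint, and each allows seven choices. Each of the other $\varphi-2b$ free faces allows two. ∎

Part (ii) is a restatement of the characterization in [2].

## 3 Deviations From a Middle Layer

Most complexes consist of almost all sets below a middle layer, an arbitrary part of that layer, and almost nothing above it. Here we bound the number of ways to deviate from this picture. The method is that of [13, 14, 9]. We need bounds that cover all layers at once and leave room for an additional exponential weight, so we include the proofs.

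From now on $n$ is sufficiently large and $\log$ has base two. The symbol $O^*(x)$ denotes a quantity of absolute value at most $n^{O(1)}x$. We use the standard fact that a graph of maximum degree $D$ has at most $(eD)^m$ connected vertex sets of size $m$ through a given vertex (see [8]).

### 3.1 Containers

Let $L_j$ be the family of $j$-element subsets of $V$. For $\mathcal A\subseteq L_{j+1}$, the *shadow* $\partial\mathcal A$ consists of the $j$-sets contained in a member of $\mathcal A$. The *closure* $[\mathcal A]$ consists of the $(j+1)$-sets all of whose $j$-subsets lie in $\partial\mathcal A$. It has the same shadow as $\mathcal A$.

Two sets of equal size are *adjacent* if their symmetric difference has two elements. Connectivity and components of families refer to this relation. The closure of a connected family is connected. We call $\mathcal A$ *expanding* if $|\partial\mathcal A|\ge(1+1/n)|[\mathcal A]|$.

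**Lemma 2.** *Let $(n-1)/2\le j<n$ and $\mathcal A\subseteq L_{j+1}$.*

*(i) We have $|\partial\mathcal A|\ge|[\mathcal A]|$. If $j\ge n/2$, then $\mathcal A$ is expanding.*

*(ii) If $j=(n-1)/2$ and $|[\mathcal A]|\le N/2$, then $\mathcal A$ is expanding.*

*(iii) If $|\mathcal A|\le n^5$, then $|\partial\mathcal A|\ge n|\mathcal A|/14$. Families with at most two members are expanding.*

*Proof.* Double counting gives $(n-j)|\partial\mathcal A|\ge(j+1)|[\mathcal A]|$, and (i) follows.

For the other parts we use Lovász's form of the Kruskal–Katona theorem [11, Problem 13.31]. It states that if $|\mathcal A|=\binom x{j+1}$ for a real $x\ge j+1$, then
$$|\partial\mathcal A|\ge\binom xj=\frac{j+1}{x-j}|\mathcal A|.$$
In (ii) we have $\binom{n-1/2}{j+1}=N\prod_{i=j+1}^{n}(1-\frac1{2i})\ge N/2$. The theorem therefore applies to $[\mathcal A]$ with $x-j\le n/2$, which gives the claim.

In (iii) we have $x\le j+7$, since $\binom{j+7}{6}>n^5$. This gives the inequality. A family with at most two members has a closure of size at most $2n$ by (i), and we apply the inequality to that closure. ∎

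The next lemma is a version of Sapozhenko's graph lemma [13] in which the containers are kept explicit. Its proof adapts the exposition of Galvin [8]. An enlargement of the ground set similar to the one below is used in [9].

**Lemma 3.** *Let $(n-1)/2\le j<n$ and $g\ge n^5$. There is a collection $\mathfrak S$ of subfamilies of $L_{j+1}$ such that every connected expanding $\mathcal A\subseteq L_{j+1}$ with $|\partial\mathcal A|=g$ is contained in a member of $\mathfrak S$, and*
$$\sum_{S\in\mathfrak S}2^{|S|}\le2^{g-g/n^2}.$$

*Proof.* Enlarge the ground set to $2j+1$ elements. This changes neither shadows nor closures, and we can intersect the containers with $L_{j+1}$ at the end. Let $H$ be the inclusion graph between the $(j+1)$-sets, called upper vertices, and the $j$-sets, called lower vertices. It is regular of degree $D=j+1\in[n/2,n]$ and has no 4-cycles.

We may assume that $\mathcal A=[\mathcal A]$. Put $G=\partial\mathcal A$, and fix the value $\tau=g-|\mathcal A|$. By expansion, $\tau\ge g/(n+1)$. Exactly $D\tau$ edges join $G$ to upper vertices outside $\mathcal A$, and we call them *boundary edges*.

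*Step 1: locating $\mathcal A$.* Take a maximal set $P\subseteq\mathcal A$ with pairwise distances greater than 4 in $H$. The sets $N_H(N_H(x))$ for $x\in P$ are disjoint subsets of $N_H(G)$, each of size more than $D(D-1)$. Since $|N_H(G)|\le|\mathcal A|+D\tau\le2n\tau$, we get $|P|=O(\tau/n)$. Moreover, $P$ is connected in the tenth power of $H$. Hence there are $2^{n+O(\tau\log n/n)}$ choices for $P$.

At most $\tau n^8$ vertices and edges lie within distance 7 of $P$, and everything recorded below is among them. For $\tau/n\le m\le\tau$, a set of at most $m$ of these objects can be chosen in $2^{O(m\log n)}$ ways.

*Step 2: a first approximation.* Choose $T\subseteq G$ by including each vertex independently with probability $n^{-3/2}$. Put $F=N_H(N_H(T)\cap\mathcal A)\subseteq G$. The size of $T$ and the number of boundary edges at $T$ both have expectation $O(\tau/\sqrt n)$.

At most $2\tau$ vertices of $G$ have fewer than $D/2$ neighbors in $\mathcal A$. Every other vertex of $G$ is joined through $\mathcal A$, by paths of length two, to at least $D(D-1)/2$ vertices of $G$. It therefore lies outside $F$ with probability $e^{-\Omega(\sqrt n)}$. Thus $\mathbb E|G\setminus F|\le3\tau$.

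By Markov's inequality, we can fix $T$ so that each of these three quantities is at most four times its expectation. Record $T$ and the boundary edges at $T$. They determine $F$, and $|G\setminus F|\le12\tau$.

*Step 3: refinement.* While some $x\in\mathcal A$ has more than $\sqrt n$ neighbors outside $F$, record $x$ and add its neighbors to $F$. Then let $S\supseteq\mathcal A$ be the set of upper vertices with at most $\sqrt n$ neighbors outside $F$. Each vertex of $S\setminus\mathcal A$ meets at least $D/2$ boundary edges, so $|S\setminus\mathcal A|\le2\tau$.

While some lower vertex $y\notin G$ has more than $\sqrt n$ neighbors in $S$, record $y$ and delete its neighbors from $S$. Finally, add to $F$ all lower vertices with more than $\sqrt n$ neighbors in $S$. We have recorded $O(\tau/\sqrt n)$ objects in total. There are therefore $2^{n+O(\tau\log n/\sqrt n)}$ possible triples $(P,F,S)$.

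We still have $\mathcal A\subseteq S$ and $F\subseteq G$. An edge from $S$ to a vertex outside $F$ has an end in $S\setminus\mathcal A$ or in $G\setminus F$, and every vertex meets at most $\sqrt n$ such edges. Hence $D|S|\le D|F|+14\tau\sqrt n$, that is, $|S|\le|F|+O(\tau/\sqrt n)$.

*Step 4: the containers.* If $g-|F|>\tau/\log^2n$, we use $S$ as the container. Otherwise we also record $G\setminus F$, for which there are $2^{O(\tau/\log n)}$ choices. This determines $G$, hence $\mathcal A$, and we use $\mathcal A$ itself. For the fixed value of $\tau$, the sum in the lemma is at most
$$2^{n+O(\tau\log n/\sqrt n)}\left(2^{g-\tau/\log^2n}+2^{g-\tau+O(\tau/\log n)}\right)\le2^{g-\tau/(2\log^2n)}.$$
Summing over the at most $2^n$ values of $\tau\ge g/(n+1)$ proves the lemma. ∎

### 3.2 Defects

Let $j\ge(n-1)/2$. A *tower over $L_j$* is a nonempty family $\gamma$ of sets of size greater than $j$ such that

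- $\gamma$ contains all subsets of size greater than $j$ of its members, and
- its lowest layer $\gamma\cap L_{j+1}$ is connected and expanding.

The *base* $\beta(\gamma)$ is the shadow of the lowest layer. Put
$$\rho(g)=2^{-(1-n^{-3})g+(1-n^{-1/2})\min(g,n^2)},\qquad\delta=2^{-\sqrt n/4}.$$
The function $\rho$ is decreasing, and it satisfies $\rho(g)\ge2^{-g}$ and $\rho(g+g')\le\rho(g)\rho(g')$.

**Lemma 4.** *For $j\ge(n-1)/2$ and $Y\in L_j$, the sum of $\rho(|\beta(\gamma)|)$ over the towers $\gamma$ over $L_j$ with $Y\in\beta(\gamma)$ is at most $\delta$.*

*Proof.* We use downward induction on $j$. For $j=n$ there are no towers.

Let $S\subseteq L_{j+1}$, and consider a tower over $L_j$ whose lowest layer is contained in $S$. Group its sets of size at least $j+2$ according to the components of its layer in $L_{j+2}$. By Lemma 2(i), the groups are towers over $L_{j+1}$. Their bases are disjoint and belong to the lowest layer. By induction, the number of towers over $L_j$ with lowest layer inside $S$ is at most
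$$2^{|S|}\prod_{\gamma'}\big(1+2^{-|\beta(\gamma')|}\big)\le2^{|S|}e^{\delta|S|},\tag{2}$$
where $\gamma'$ ranges over the towers over $L_{j+1}$ with base in $S$.

Now consider the towers whose base contains $Y$ and has size $g$. Necessarily $g\ge n/2$.

If $g<n^5$, the lowest layer has at most $14g/n$ members by Lemma 2(i) and (iii). It is connected and contains a cover of $Y$. Together with (2), this leaves $2^{O(g\log n/n)}$ towers. Their contribution is at most $2^{-(1-o(1))g/\sqrt n}$, and the sum of these terms is at most $2^{-(1/2-o(1))\sqrt n}$.

If $g\ge n^5$, then Lemma 3 and (2) leave at most $2^{g-g/n^2}e^{\delta g}$ towers, since every container has size at most $g$. Their contribution is at most $2^{-g/(2n^2)}$. The total over both ranges is less than $\delta$. ∎

Fix $k\in\{r,s\}$. An *upper defect* is a tower over $L_k$. A *lower defect* is obtained from a tower over $L_{n-k}$ by complementing all its sets, and its base is obtained in the same way. Thus all bases lie in $L_k$. Defects play the role of the polymers in [9]. A set $\Gamma$ of defects is *compatible* if their bases are pairwise disjoint, and $\beta(\Gamma)$ denotes the union of these bases.

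A complex has *type $k$* if its faces of size greater than $k$ can be partitioned into upper defects, and its non-faces of size less than $k$ into lower defects, so that all these defects are compatible. The partition is then unique: it is given by the components of $\Delta\cap L_{k+1}$ and of $L_{k-1}\setminus\Delta$. For any complex, the bases of these components are disjoint, because upper bases consist of faces and lower bases of non-faces. So having type $k$ only requires that the components, complemented in the lower case, be expanding.

Conversely, each compatible set $\Gamma$ is the set of defects of exactly $2^{N-|\beta(\Gamma)|}$ complexes of type $k$. Indeed, the $k$-sets outside $\beta(\Gamma)$ can be chosen to be faces or non-faces arbitrarily.

**Lemma 5.** *Every complex has type $r$ or type $s$.*

*Proof.* For even $n$ this follows from Lemma 2(i). For odd $n$, let $\mathcal A=\Delta\cap L_s$, and let $\mathcal A'\subseteq L_s$ consist of the complements of the non-faces in $L_r$. No member of $[\mathcal A]$ contains a non-face of size $r$, whereas the complement of each member of $\partial\mathcal A'$ does. Hence
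$$|[\mathcal A]|+|[\mathcal A']|\le|[\mathcal A]|+|\partial\mathcal A'|\le N.$$
By Lemma 2(i) and (ii), the complex has type $r$ if $|[\mathcal A]|\le N/2$, and type $s$ if $|[\mathcal A']|\le N/2$. ∎

**Lemma 6.** *Let $J\subseteq L_k$ with $|J|\le n^2$. Then*
$$\sum_\Gamma2^{-(1-n^{-3})|J\cup\beta(\Gamma)|}\le2\cdot2^{-(1-n^{-1/2})|J|},$$
*where $\Gamma$ ranges over the compatible sets of defects all of whose bases meet $J$, including the empty set.*

*Proof.* Let $u=|J\cup\beta(\Gamma)|$. Since $\min(u,n^2)\ge|J|$, the term of $\Gamma$ is at most
$$2^{-(1-n^{-1/2})|J|}\rho(u)\le2^{-(1-n^{-1/2})|J|}\prod_{\gamma\in\Gamma}\rho(|\beta(\gamma)|).$$
By Lemma 4, the products sum to at most $e^{2\delta|J|}\le2$. ∎

## 4 The Number of Unique Key Horn Functions

We now count the complexes of type $k\in\{r,s\}$ that have a bounded number of free faces. The members of $L_{k-1}$ will be called *ridges*. Put
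$$M=\binom n{k-1},\qquad d=n-k+1,\qquad q=2^{-n/2+\sqrt n}.$$
Each ridge has $d$ covers and is adjacent to $d(k-1)$ ridges. Two distinct ridges have one common cover if they are adjacent, and none otherwise.

### 4.1 Flat Complexes

A complex of type $k$ is *flat* if it contains $L_{k-2}$ and has no face of size $k+1$. Call a set of ridges *admissible* if each of its components is a lower defect. By Lemma 2(iii), a component with at most two ridges always is one. A flat complex is specified by its set $X\subseteq L_k$ of faces of size $k$, together with an admissible set of ridges of degree zero, which are its non-faces of size $k-1$.

Let $X$ be a uniformly random subset of $L_k$, and measure the degrees of ridges in $X$. For $\mathcal R\subseteq L_{k-1}$ we define a random variable $W_{\mathcal R}$ as follows. It is zero if some ridge in $\mathcal R$ has degree one. Otherwise it is the number of admissible sets $C\subseteq\mathcal R$ consisting of ridges of degree zero. Put
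$$Z(\mathcal R)=\mathbb E\,W_{\mathcal R}>0,\qquad Z_k=Z(L_{k-1}).$$
There are exactly $2^NZ_k$ flat complexes without a free ridge.

Call a ridge *light* if its degree is at most one. Removing from $\mathcal R$ a ridge that is not light leaves $W_{\mathcal R}$ unchanged. Let $I_P$ be the indicator of the event that all ridges in $P$ are light.

**Lemma 7.** *The following hold for every $\mathcal R\subseteq L_{k-1}$.*

*(i) If $\mathcal R'\subseteq\mathcal R$, then $Z(\mathcal R')\le2^{|\mathcal R\setminus\mathcal R'|/n^4}Z(\mathcal R)$.*

*(ii) If $P$ is a set of at most $n$ ridges and $J$ is the set of their covers, then*
$$\mathbb E[I_PW_{\mathcal R}]\le2(d+1)^{|P|}\,2^{-(1-n^{-1/2})|J|}Z(\mathcal R).$$

*Proof.* We first show that (i) for $\mathcal R$ implies (ii) for $\mathcal R$. Consider a pair $(X,C)$ counted on the left side of (ii). Let $\Gamma$ be the set of components of $C$ whose bases meet $J$. Put $G=J\cup\beta(\Gamma)$, and let $\mathcal R'$ consist of the ridges in $\mathcal R$ with no cover in $G$.

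The other components of $C$ form a set counted by $W_{\mathcal R'}$, and this variable is independent of $X\cap G$. Given $\Gamma$, there are at most $(d+1)^{|P|}$ possibilities for $X\cap G$, because $X$ avoids $\beta(\Gamma)$ and the ridges in $P$ are light. Since $|\mathcal R\setminus\mathcal R'|\le n|G|$, the contribution of $\Gamma$ is at most
$$(d+1)^{|P|}2^{-|G|}Z(\mathcal R')\le(d+1)^{|P|}2^{-(1-n^{-3})|G|}Z(\mathcal R).$$
Lemma 6 now gives (ii).

We prove (i) by induction on $|\mathcal R|$, the empty case being trivial. Let $R\in\mathcal R\setminus\mathcal R'$. We have $W_{\mathcal R}\ge(1-I_{\{R\}})W_{\mathcal R-R}$. Applying (ii) to $\mathcal R-R$ gives $Z(\mathcal R)\ge(1-q)Z(\mathcal R-R)$. Together with (i) for $\mathcal R-R$, this proves (i) for $\mathcal R$. ∎

A set of $\ell$ ridges has at least $\ell d-\binom\ell2$ covers. Hence, for every fixed $\ell\ge1$,
$$\mathbb E[I_PW_{\mathcal R}]\le q^\ell Z(\mathcal R)\qquad\text{if }|P|=\ell.\tag{3}$$
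Also $|W_{\mathcal R}-W_{\mathcal R-R}|\le I_{\{R\}}(W_{\mathcal R}+W_{\mathcal R-R})$. Taking expectations and iterating, we obtain
$$Z(\mathcal R')=(1+O^*(q))Z(\mathcal R)\qquad\text{if $\mathcal R$ and $\mathcal R'$ differ in $n^{O(1)}$ ridges.}\tag{4}$$

**Lemma 8.** *We have*
$$\ln Z_k=M\left(-\frac{d-1}{2^d}+\frac{d(k-1)(d-3)^2-(d-1)^2}{2^{2d+1}}\right)+O(2^{-n/3}).$$

*Proof.* Let $f_R$ be $1$ if the ridge $R$ has degree zero, $-1$ if it has degree one, and $0$ otherwise. Its mean is $m=-(d-1)2^{-d}$. Conditionally on one given cover being in $X$, or not in $X$, the mean is $-2^{1-d}$, or $-(d-2)2^{1-d}$, respectively. For adjacent ridges $R,R'$, conditioning on the common cover therefore gives
$$\mathbb E[f_Rf_{R'}]=m^2+c,\qquad c=(d-3)^24^{-d}.$$
Note that $|m|\le q$ and $c\le q^2$.

Let $R\notin\mathcal R$, let $\mathcal N$ be the set of neighbors of $R$ in $\mathcal R$, and put $\nu=|\mathcal N|$. For $i=1,2$, obtain $\mathcal R_i$ from $\mathcal R$ by deleting the ridges within distance $i$ of $R$ in the adjacency graph on $L_{k-1}$. We claim that
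$$W_{\mathcal R+R}-W_{\mathcal R}=f_RW_{\mathcal R_1}+\sum_{R'\in\mathcal N}f_Rf_{R'}W_{\mathcal R_2},\tag{5}$$
unless $R$ and at least two other ridges within distance two of $R$ are light. There are three cases.

- If $R$ is not light, both sides vanish.
- If $R$ is light and no member of $\mathcal N$ is, then $W_{\mathcal R}=W_{\mathcal R_1}$ and $W_{\mathcal R+R}=(1+f_R)W_{\mathcal R_1}$.
- If $R$ and some $R'\in\mathcal N$ are the only light ridges within distance two of $R$, then $W_{\mathcal R_1}=W_{\mathcal R_2}$. Moreover, $W_{\mathcal R}=(1+f_{R'})W_{\mathcal R_2}$ and $W_{\mathcal R+R}=(1+f_R)(1+f_{R'})W_{\mathcal R_2}$.

The last two cases use the fact that components with at most two ridges are always allowed.

By (3) and (4), the exceptional event contributes $O^*(q^3)Z(\mathcal R)$ to the expectation of either side of (5). The variable $f_R$ is independent of $W_{\mathcal R_1}$, and $f_Rf_{R'}$ is independent of $W_{\mathcal R_2}$. Thus
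$$\frac{Z(\mathcal R+R)}{Z(\mathcal R)}=1+m\frac{Z(\mathcal R_1)}{Z(\mathcal R)}+\nu(m^2+c)\frac{Z(\mathcal R_2)}{Z(\mathcal R)}+O^*(q^3).\tag{6}$$
By (4), the ratio on the left is always $1+m+O^*(q^2)$. Applying this estimate $\nu$ times gives $Z(\mathcal R_1)/Z(\mathcal R)=1-\nu m+O^*(q^2)$. Substitution into (6) now yields
$$\ln\frac{Z(\mathcal R+R)}{Z(\mathcal R)}=m-\frac{m^2}2+\nu c+O^*(q^3).$$
Start from $Z(\emptyset)=1$ and add the $M$ ridges one at a time. The values of $\nu$ sum to the number $Md(k-1)/2$ of adjacent pairs. The errors sum to $O^*(2^nq^3)=O(2^{-n/3})$. ∎

Put $\lambda_k=Md2^{-d}=kN2^{-d}$, so that $\lambda_r=\lambda$.

**Lemma 9.** *For fixed $\ell\ge0$, the number of flat complexes of type $k$ with exactly $\ell$ free ridges is $(1+o(1))\,2^NZ_k\,\lambda_k^\ell/\ell!$.*

*Proof.* We may assume that $\ell\ge1$. For a set $P$ of $\ell$ ridges, let $I'_P$ indicate that all of them have degree exactly one. The required number is $2^N\sum_P\mathbb E[I'_PW_{L_{k-1}\setminus P}]$.

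Suppose that no two ridges of $P$ are adjacent. Let $\mathcal R$ consist of the ridges that are neither in $P$ nor adjacent to a member of $P$. The variables $W_{L_{k-1}\setminus P}$ and $W_{\mathcal R}$ differ only if a neighbor of $P$ is light. By (3), (4) and independence, the term of $P$ is
$$(d2^{-d})^\ell Z(\mathcal R)+O^*(q^{\ell+1})Z_k=(1+o(1))(d2^{-d})^\ell Z_k.$$
There are $(1+o(1))M^\ell/\ell!$ such sets $P$. The remaining $O^*(M^{\ell-1})$ sets contribute $O^*(M^{\ell-1}q^\ell)Z_k=o(\lambda_k^\ell Z_k)$. ∎

### 4.2 Irregular Complexes

A complex of type $k$ is *regular* if it is flat and every $(k-2)$-set lies in at least two ridges of degree at least two. In a flat complex, a ridge of degree at least two is the intersection of two facets. In a regular complex, therefore, all $(k-2)$-sets are forced, and so are all smaller sets. The optional faces are exactly the free ridges, and Lemma 1(iii) gives $\mu=2^\varphi$.

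**Lemma 10.** *Fix $\ell\ge0$. At most $2^{N-n^2/10}Z_k$ complexes of type $k$ are irregular and have at most $\ell$ free faces in $L_{k-1}\cup L_k$.*

*Proof.* Fix the set $P$ of free ridges. There are at most $2^{n\ell}$ choices for it.

Suppose first that $\Delta$ is not flat. Let $\Gamma\ne\emptyset$ consist of all its upper defects and of those lower defects that contain a $(k-2)$-set. We claim that every base in $\Gamma$ has size at least $n^2/9$.

The base of a lower defect in $\Gamma$ contains all $\binom{d+1}2$ sets of size $k$ above some $(k-2)$-set. For an upper defect, take a member $F$ of size $k+1$. At least $p=k+1-\ell$ of the $k$-subsets of $F$ have a second cover in $\Delta$. These covers are distinct and belong to the same defect. Its base thus has at least $p(k+1)-\binom p2\ge n^2/9$ members, as claimed.

Let $\mathcal R$ consist of the ridges outside $P$ with no cover in $\beta(\Gamma)$. Given $\Gamma$, the complex is determined by $X=\Delta\cap L_k$ and by the union of its other defects. That union is a set counted by $W_{\mathcal R}$, and $X\cap\beta(\Gamma)$ is prescribed. By Lemma 7(i), the number of possibilities is at most
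$$2^{N-|\beta(\Gamma)|}Z(\mathcal R)\le2^{N+1}Z_k\prod_{\gamma\in\Gamma}2^{-(1-n^{-3})|\beta(\gamma)|}.$$
The products sum, over all nonempty $\Gamma$, to at most $e^\sigma-1$, where by Lemma 4
$$\sigma=\sum_{\gamma:\ |\beta(\gamma)|\ge n^2/9}2^{-(1-n^{-3})|\beta(\gamma)|}\le2N\delta\,2^{-(1-n^{-1/2})n^2/9}.$$

Now suppose that $\Delta$ is flat but irregular. Then, for some $(k-2)$-set $A$, at least $d$ of the $d+1$ ridges above $A$ are light. There are at most $n2^n$ choices for $A$ and a set $Q$ of $d$ such ridges. The covers of the ridges in $Q$ are all the $\binom{d+1}2\ge n^2/8$ sets of size $k$ above $A$. By Lemma 7, each choice accounts for at most
$$2^N\,\mathbb E[I_QW_{L_{k-1}\setminus P}]\le2^{N-(1/8-o(1))n^2}Z_k$$
complexes. Summing over both cases and over $P$ gives at most $2^{N-(1/9-o(1))n^2}Z_k$. ∎

### 4.3 The Asymptotic Formula

We can now prove the main result.

**Theorem 11.** *The number $U_1(n)$ of unique key Horn functions on $n$ labelled variables satisfies (1). Moreover, for every fixed positive integer $t$, as $n\to\infty$,*
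$$\frac{U_t(n)}{U_1(n)}=\begin{cases}(1+o(1))\,\lambda^\ell/\ell!&\text{if }t=2^\ell,\\[2pt] O(2^{-n^2/10})&\text{if $t$ is not a power of two.}\end{cases}$$

*Proof.* Put $\ell=\lfloor\log t\rfloor$. By Lemma 1(i), a complex with $\mu=t$ has at most $\ell$ free faces. By Lemma 5, it has type $r$ or $s$.

We first discard type $s$ when $n$ is odd. Lemma 8 gives $\ln Z_k=-(1+o(1))\lambda_k$, and for odd $n$ we have $\lambda_s=(2+o(1))\lambda$. By Lemmas 9 and 10, the number of complexes of type $s$ with at most $\ell$ free faces is
$$O(2^NZ_s\lambda_s^\ell)\le2^NZ_r\,e^{-(1-o(1))\lambda}\le2^{N-n^2}Z_r.$$

By Lemma 10, the number $U_t(n)$ therefore differs by $O(2^{N-n^2/10}Z_r)$ from the number of regular complexes of type $r$ with $\mu=t$. If $t$ is not a power of two, there are no such complexes. If $t=2^\ell$, they are the regular complexes with exactly $\ell$ free ridges. By Lemma 10 again, we may replace "regular" by "flat" within the same error.

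For $\ell=0$ this gives $U_1(n)=(1+O(2^{-n^2/10}))2^NZ_r$. Lemma 8 with $k=r$ and $d=s+1$ now yields (1), and Lemma 9 gives the remaining claim. ∎

**Corollary 12.** *A uniformly random Sperner hypergraph on $V$ is unique key with probability $e^{-(1+o(1))\lambda}$. In all but an $O(2^{-n^2/10})$ fraction of the unique key hypergraphs, every hyperedge has size $r-1$, $r$ or $r+1$, and every minimal transversal has size $s$ or $s+1$.*

*Proof.* There are $2^N\exp(\Theta(N2^{-n/2}))=2^Ne^{o(\lambda)}$ Sperner hypergraphs [10], so the first claim follows from (1). By the proof of Theorem 11, all but the stated fraction of the unique key hypergraphs have a regular complex of type $r$. Such a complex has minimal non-faces only of sizes $r-1,r,r+1$, and facets only of sizes $r-1,r$. ∎

**Remark 13.** For odd $n$, the two middle layers contribute equally to the number of Sperner hypergraphs, and Korshunov's formula has a leading factor 2. Formula (1) has no such factor. Below the upper middle layer a ridge has one cover fewer, which asymptotically doubles the expected number of free ridges.

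## 5 Typical Sperner Hypergraphs

We turn from bounded values of $\mu$ to its typical value. Fix $k\in\{r,s\}$, keep the notation of Section 4, and let $\Delta$ be a uniformly random complex of type $k$.

The set of defects of $\Delta$ equals a compatible set $\Gamma$ with probability proportional to $2^{-|\beta(\Gamma)|}$. Given the defects, the remaining $k$-sets are faces independently with probability $1/2$. For $G\subseteq L_k$, let $\pi(G)$ be the probability that no base of a defect of $\Delta$ meets $G$.

Let $J\subseteq L_k$, and let $\Gamma$ be a compatible set of defects whose bases all meet $J$. Put $G=J\cup\beta(\Gamma)$, and let $Y\subseteq G$ contain the upper bases and avoid the lower bases of $\Gamma$. Denote by $E(J,\Gamma,Y)$ the event that $\Delta\cap G=Y$ and that $\Gamma$ is exactly the set of defects of $\Delta$ whose bases meet $J$. On this event the other defects can be any compatible set whose bases avoid $G$. Hence
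$$\Pr E(J,\Gamma,Y)=2^{-|G|}\pi(G).\tag{7}$$
In particular, a defect $\gamma$ occurs with probability at most $2^{-|\beta(\gamma)|}$. Lemma 4 then gives
$$1-2\delta|G|\le\pi(G)\le1.\tag{8}$$

Call a set *rare* if it is a face of size $k+1$, or a ridge of degree at most three. The latter includes the ridges that are not faces. Two sets are *close* if their symmetric difference has at most four elements. The complex is *tame* if it has no three pairwise close rare sets. The next lemma is a local statement in the spirit of Korshunov's structure theorem [10].

**Lemma 14.** *For fixed $\ell\ge1$, any $\ell$ distinct members of $L_{k-1}\cup L_{k+1}$ are all rare with probability at most $q^\ell$. Consequently, $\Delta$ is tame with probability $1-o(1)$.*

*Proof.* Let $J$ consist of the $k$-sets comparable with one of the given sets. Then $\ell n/2-\ell^2\le|J|\le\ell n$. If all the given sets are rare, there are at most $n^{3\ell}$ possibilities for $\Delta\cap J$. By (7) and Lemma 6, the probability is at most $2n^{3\ell}2^{-(1-n^{-1/2})|J|}\le q^\ell$. There are $O^*(2^n)$ pairwise close triples, and $O^*(2^nq^3)=o(1)$. ∎

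**Lemma 15.** *A tame complex satisfies the assumptions of Lemma 1(iii). Its corners are ridges, and its free faces have size $k-1$ or $k$.*

*Proof.* There is no face of size $k+2$, since its $(k+1)$-subsets would be rare and pairwise close. So the faces of size $k+1$ are facets, and an optional face of size $k$ is free.

Let $R$ be an optional ridge, and let $v\notin R$ lie in all facets containing $R$. For each face $R+w$ with $w\notin R+v$, the set $R+v+w$ is a face. Three such elements $w$ would give three pairwise close rare faces. Exactly two would give two rare faces together with the rare ridge $R$. Hence there is at most one, and $R$ is free or a corner.

In particular, every ridge that is not rare is forced. A $(k-2)$-set lies in at most two rare ridges, so it is the intersection of two forced faces. Thus all sets of size at most $k-2$ are forced.

Finally, suppose that a free face covers two corners. These corners and the facet above them are then three pairwise close rare sets, which is impossible. ∎

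**Theorem 16.** *As $n\to\infty$, all but an $o(1)$ fraction of the Sperner hypergraphs $\mathcal B$ on $V$ satisfy $\mu(\mathcal B)=2^a7^b$ with integers*
$$a=\begin{cases}(2+o(1))\lambda&\text{if $n$ is even},\\ (3+o(1))\lambda&\text{if $n$ is odd},\end{cases}\qquad\quad b=(1+o(1))\frac{n^{3/2}}{\sqrt{32\pi}}.$$

*Proof.* By Lemma 5, it suffices to treat a uniformly random complex of each type $k$. By Lemmas 1, 14 and 15, with probability $1-o(1)$ we have $\mu=2^{\varphi-2b}7^b$, where $\varphi$ counts free faces and $b$ counts corners. To estimate these numbers, we use three kinds of events $E(J,\Gamma,Y)$.

1. For a ridge $R$, let $J$ be its set of covers, let $\Gamma=\emptyset$, and let $Y$ consist of one cover. There are $Md$ such events, each with $|J|=d$.
2. For $F\in L_{k+1}$, let $J=Y=\partial\{F\}$, and let $\Gamma$ consist of the defect $\{F\}$. There are $\binom n{k+1}$ such events, each with $|J|=k+1$.
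3. For a ridge $R$ contained in $F\in L_{k+1}$, take $\Gamma$ and $Y$ as in the second kind, and add the covers of $R$ to $J$. There are $\binom n{k+1}\binom{k+1}2$ such events, each with $|J|=(k+1)+(d-2)=n$.

Let $\xi_i$ be the number of events of kind $i$ that occur. By (7) and (8), each event has probability $(1-o(1))2^{-|J|}$. Hence
$$\mathbb E\xi_1\sim\frac{kN}{2^{n-k+1}},\qquad(k+1)\,\mathbb E\xi_2\sim\frac{(n-k)N}{2^{k+1}},\qquad\mathbb E\xi_3\sim\frac{n^2N}{8\cdot2^n}\sim\frac{n^{3/2}}{\sqrt{32\pi}}.$$

Two events with disjoint sets $J,J'$ occur together with probability at most $2^{-|J|-|J'|}$, again by (7). Each set $J$ meets the sets of only $n^{O(1)}$ events. For $i=1,2$, this gives $\operatorname{Var}\xi_i\le O^*(\mathbb E\xi_i)+o((\mathbb E\xi_i)^2)$.

Two distinct events of the third kind require at least three rare sets. By Lemma 14, the pairs of distinct such events with $J\cap J'\neq\emptyset$ contribute $O^*(2^nq^3)=o(1)$ to the second moment. Thus $\operatorname{Var}\xi_3\le\mathbb E\xi_3+o((\mathbb E\xi_3)^2)$. Chebyshev's inequality shows that, with probability $1-o(1)$, we have $\xi_i=(1+o(1))\mathbb E\xi_i$ for $i=1,2,3$.

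Now let $\Delta$ be tame. An event of the third kind makes $R$ a corner. Conversely, let $R$ be a corner with facet $F$. The corresponding event can fail only if the base of a defect other than $\{F\}$ meets $J$. Such a defect would supply a third rare set close to both $R$ and $F$. Hence $b=\xi_3$.

An event of the first kind gives one free ridge, and an event of the second kind gives $k+1$ free faces of size $k$. All these faces are distinct. If a free ridge is not obtained in this way, then one of its covers lies in a base, so another rare set is close to it. If a free face of size $k$ is not obtained, then its facet is adjacent to another face of size $k+1$. Thus $\varphi-\xi_1-(k+1)\xi_2$ is nonnegative, and is at most $n$ times the number of ordered pairs of distinct close rare sets.

By Lemma 14, the expected number of these pairs is $O^*(2^nq^2)=2^{O(\sqrt n)}$. By Markov's inequality, with probability $1-o(1)$,
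$$a=\varphi-2b=(1+o(1))\left(\frac{rN}{2^{s+1}}+\frac{sN}{2^{r+1}}\right)$$
for either value of $k$. This is $(2+o(1))\lambda$ for even $n$ and $(3+o(1))\lambda$ for odd $n$. ∎

## 6 Conclusions

We studied how many pure Horn functions share a given set of minimal keys. We obtained an asymptotic formula for the number of unique key Horn functions, and extended it to every fixed multiplicity that is a power of two. Every other fixed multiplicity is much rarer than uniqueness. For almost every Sperner hypergraph, the multiplicity has exactly two prime divisors, 2 and 7.

Our results give only an upper bound on $U_t(n)$ when $t$ is not a power of two, and we leave open which integers $t$ occur at all. The method also relies on the hyperedges having size close to $n/2$, so it does not determine the number of unique key graphs.
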